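# Differentially Private Sequential Donor Imputation

Claude

*Autonomous unpublished manuscript*

**Summary.** Surveys impute attributes one after another, and values imputed early are used to choose later donors. Bounding the sensitivity of each round separately gives noise that is exponential in the number of rounds. We show that this growth can be avoided, provided donors are matched on the values they reported. The *overlap* of a dataset is the largest total number of donees of the donors serving one recipient. For every efficiently computable scheme of this kind and every integer $G\ge1$, we give a polynomial-time procedure with global sensitivity at most $15G$ that reproduces the imputed file exactly whenever the overlap is at most $G$. On other datasets it may retire donors and omit recipients. For $\varepsilon\le 1$, following it with any $\varepsilon/(16G)$-differentially private analysis gives $\varepsilon$-differential privacy. The order $G$ is optimal in the worst case. If donors are instead matched on their imputed values, exponential error is unavoidable in the worst case, even when no donor is used more than twice.

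## 1. Introduction

A respondent who skips one survey question often skips several. A standard remedy fills the gaps in sequence, each time copying from a similar respondent called a *donor* (Andridge and Little, 2010). Employment status might be imputed first, then occupation from a donor with that status, and then wages from a donor with that occupation. Each imputed value helps determine the next donor.

This is awkward for differential privacy (Dwork et al., 2006), which must hide everything one individual does to a result. Clifton et al. (2022) treated $k$-nearest neighbor imputation of one fixed block of attributes. They bounded the smooth sensitivity of counts, means and variances in terms of $L_1(D)$, the largest number of recipients whose donors can be changed by one addition or deletion. Each of their mechanisms answers one query, and they ask about large workloads and synthetic data. To publish these for a whole survey, a curator must account for the whole sequence of imputations.

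The natural approach is to limit the use of each donor in every round. The difficulty is that recipients then compete. One extra recipient at a busy donor can displace another, and both changes pass to the next round, where each can displace someone else. Even a constant amplification per round becomes exponential over a questionnaire. The later demands cannot simply be listed and trimmed in advance, since they depend on which earlier demands were granted.

Our solution is a donor limit with no amplification at all. Every recipient carries a weight, and loses a little of it at every donor, even a lightly used one. The loss is chosen so that the effect a recipient has on others at that donor is paid for by the weight it gives up. A disturbance may then move between recipients any number of times without growing. The lost weight is restored once, at the end.

### 1.1. Problem Statement and Summary of Results

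We allow each recipient to make up to $m$ nearest-neighbor lookups. The distance and the eligible donors in each lookup may depend arbitrarily on the recipient and its earlier donors. The one restriction is that candidate donors are compared using their reported values. For a recipient $x$, add up the numbers of donees of all the donors of $x$. The *overlap* $\Gamma(D)$ is the maximum of this sum over $x$. We take $0<\varepsilon\le1$ throughout.

Our main result, Theorem 4.10, turns any such scheme into a map with global sensitivity at most $15G$ that agrees with the scheme whenever $\Gamma(D)\le G$. The constant does not depend on the number of lookups, the size of the dataset or the distances used. The map is computable in polynomial time if the scheme is. We then show the following.

- Any $\varepsilon/(16G)$-differentially private mechanism, including a synthetic data generator, can be run unchanged on the resulting file. The combination is $\varepsilon$-differentially private on all datasets (Theorem 5.1).
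- The bound $G$ can be chosen privately (Theorem 5.4). On every dataset, the resulting error for counts is within a factor $m$ of a lower bound for one count on the same donor assignment, up to a logarithmic factor and an additive $1/\varepsilon$ (Corollary 5.5 and Theorem 6.2).
- Suppose there are $m$ rounds of one lookup each, and each donor has at most $L\ge2$ donees per round. Counts can then be released with expected error $16m^2L/\varepsilon$ (Corollary 5.2). If donors are matched on their *imputed* values, the worst-case error of every private mechanism is $\Omega(L^m/\varepsilon)$, and $(16L)^m/\varepsilon$ is attainable (Theorem 6.3).

Our bounds are tight in terms of the overlap. The overlap can be $m$ times the largest number of donees of a single donor, and we do not determine whether an efficient method can remove that factor.

## 2. Related Work

We first discuss private imputation, and then the general techniques on which our construction draws.

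### 2.1. Imputation under Differential Privacy

The closest work is Clifton et al. (2022), from which we take the description of nearest neighbors by orders and the notation for donors and donees. Their mechanisms use the smooth sensitivity of Nissim et al. (2007). They have finite variance only when $\varepsilon>4\ln2$ is spent on the query, and they require a bound on $L_1(D)$, which is a maximum over all tuples that could be added. Our parameter involves only the donors actually used.

Das et al. (2022) show that running a private analysis on imputed data can multiply the privacy loss by the number of incomplete records. They avoid this by fitting the imputation model privately, which does not preserve the donor assignments. Hu et al. (2024) bound the privacy cost of non-private preprocessing in terms of its sensitivity, whereas our task is to make that sensitivity small. Drechsler and Bailie (2024) describe donor imputation as one of the obstacles to differential privacy for surveys. Roburin et al. (2026) study a different effect, the amplification of privacy by random missingness.

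### 2.2. Lipschitz Extensions and Contribution Bounding

Replacing a function by a low-sensitivity one that agrees with it on well-behaved inputs is an idea of Blocki et al. (2013) and Kasiviswanathan et al. (2013). Raskhodnikova and Smith (2016) developed vector-valued versions, together with private selection of the sensitivity bound. Aden-Ali et al. (2026) recently gave a randomized projection onto bounded-degree graphs that avoids cascades by using random cutoffs. In these graph problems the edges are given and the task is to limit their contributions. In ours, removing a donor creates new donor relationships.

General methods also exist. Among datasets in which every donor has at most $\Lambda$ donees, the imputed file is $(2\Lambda+1)$-Lipschitz, as one sees by comparing two datasets through their intersection. The extension theorem of Borgs et al. (2018) therefore gives mechanisms with noise of order $\Lambda/\varepsilon$ on that class. It takes an infimum over the whole class and supplies no efficient algorithm. The sensitivity preprocessing of Cummings and Durfee (2020) likewise takes exponential time in general. We know of no earlier polynomial-time method for adaptive donor schemes whose sensitivity is polynomial in $m$ and $\Lambda$.

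### 2.3. Weighted Datasets

Proserpio et al. (2014) scale down the weights of records so that database operators do not expand $\ell_1$ distance. We use the same principle. Our operators must also approximate the absence of a donor when that donor is overused, and must keep most of the weight when it is not. They form a network with cycles, because one donor can serve in many rounds.

## 3. Background

Let $T$ be the set of possible tuples, with missing values allowed. A *dataset* is a finite subset $D\subseteq T$, and we write $n=|D|$. A *file* is a finite multiset of tuples from an output space $U$. For datasets or files, $d(\cdot,\cdot)$ is the number of additions and deletions needed to turn one into the other, and *neighbors* are at distance one. A file can be treated as a dataset by numbering repeated copies, which preserves distance.

A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-*differentially private* if
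$$\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$$
for all neighbors $D,D'$ and measurable $S$. We omit $\delta$ when it is zero. The *global sensitivity* of a vector-valued map is the largest $\ell_1$ distance between its values on neighbors. We write $\mathrm{Lap}(s)$ for Laplace noise of scale $s$, and $a_+=\max\{a,0\}$.

We use three standard facts (Dwork and Roth, 2014). Adding independent $\mathrm{Lap}(1/\varepsilon)$ noise to the coordinates of a query of sensitivity one is $\varepsilon$-differentially private. Privacy parameters add under adaptive composition. An $\varepsilon$-differentially private mechanism changes probabilities by a factor of at most $e^{k\varepsilon}$ between datasets at distance $k$. We also need the sparse vector technique.

**Theorem 3.1.** (Dwork and Roth, 2014, Theorem 3.23, with signs reversed) *Let $q_0,q_1,\dots$ be real queries of global sensitivity at most one, and let $\theta\in\mathbb R$. Draw $\nu\sim\mathrm{Lap}(4/\varepsilon)$ and $\nu_i\sim\mathrm{Lap}(8/\varepsilon)$ independently. Releasing the first index $i$ with $q_i(D)+\nu_i\le\theta+\nu$ is $(\varepsilon/2)$-differentially private.*

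## 4. Sequential Data Imputation

In this section we define the schemes we consider and construct their low-sensitivity versions. The construction is deterministic.

### 4.1. Theoretical Framework

**Definition 4.1.**

(a) A *lookup* is a totally ordered subset $E\subseteq T$. Its *answer* on a finite pool $B\subseteq T$ is the least element of $E\cap B$, or $\bot$ if this set is empty.

(b) A *sequential donor scheme* assigns to each $x\in T$ a procedure that makes at most $m$ lookups, none containing $x$, and outputs an element of $U$. Each lookup, and the output, is determined by $x$ and the answers received so far. The scheme is *efficient* if membership in each lookup, comparisons within it, and the output can be computed in polynomial time.

(c) When the procedure for $x$ is run on the pool $B$, its output is $\iota_B(x)$, and its set of answers other than $\bot$ is $\mathrm{don}_B(x)$. The *imputed file* is $I(D)=\{\iota_D(x):x\in D\}$, taken as a multiset. The *donees* of $z$ are
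$$\mathrm{don}_D^{-1}(z)=\{x\in D:z\in\mathrm{don}_D(x)\}.$$

A tuple needing no imputation makes no lookups. Missing patterns are arbitrary, and a tuple may be both a donor and a recipient.

**Example 4.2.**

(a) *$k$-nearest neighbors.* Make $k$ lookups with the same order, each excluding the earlier answers.

(b) *Attribute-by-attribute imputation.* For each missing attribute in turn, order the tuples reporting it by their distance from the recipient's current, partly imputed values. Donors that would violate an edit rule can be excluded. The procedure may sweep through the attributes repeatedly.

(c) *Random hot deck.* Order the members of the recipient's current imputation class by independent random priorities. For each fixed choice of priorities this is a scheme in our sense. Our privacy guarantees hold for each choice, and therefore also on average.

**Definition 4.3.** For $X\subseteq D$, let
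$$\Gamma(D,X)=\max_{x\in D\setminus X}\ \sum_{z\in\mathrm{don}_D(x)}\big|\mathrm{don}_D^{-1}(z)\setminus X\big|,$$
with an empty maximum equal to zero. The members of $X$ are ignored as recipients but remain donors. The *overlap* of $D$ is $\Gamma(D)=\Gamma(D,\emptyset)$.

**Remark 4.4.**

(a) If $H\cap\mathrm{don}_D(x)=\emptyset$, then $\iota_{D\setminus H}(x)=\iota_D(x)$. Indeed, by induction the two runs make the same lookups and receive the same answers.

(b) We have $\Gamma(D)\le m\max_z|\mathrm{don}_D^{-1}(z)|$. For $k$-nearest neighbors this gives $\Gamma(D)\le kL_1(D)$. The overlap can be far smaller. Place $N$ recipients at the unit vectors $e_i\in\mathbb R^N$ and $N$ donors at $2.1e_i$, and take $k=1$. Then $\Gamma(D)=1$, while a donor added at the origin captures all $N$ recipients.

(c) Consider a random hot deck with $m$ rounds, each partitioning the donors into classes. Given the earlier rounds, the number $N_j$ of uses of a donor in round $j$ is binomial, with mean $\mu_j$ equal to the ratio of recipients to donors in its class. Hence $\exp(\sum_jN_j-(e-1)\sum_j\mu_j)$ has expectation at most one. By Markov's inequality and a union bound, outside an event of probability $\zeta$, if all these ratios are at most $r$ then $\Gamma(D)\le m\,(2mr+\ln(n/\zeta))$.

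We next break lookups into binary questions. Fix $D$ and $x\in D$. To carry out a lookup $E$, go through $E\cap D$ in order, asking "is $z$ available?" until the answer is yes. Remember the answers, so that no question is asked twice.

This describes a finite binary tree $\mathcal T_x$. Its internal nodes are labeled by tuples of $D\setminus\{x\}$, no label repeats along a path, and each leaf carries an output in $U$. Answering according to a pool $B\subseteq D$ leads to a leaf with output $\iota_B(x)$, and the questions answered yes are exactly $\mathrm{don}_B(x)$. We call the disjoint union of these trees the *forest* of $D$, and write $V_z$ for its set of nodes labeled $z$. The forest may be exponentially large, but we will never build all of it.

### 4.2. Donors as Gates

Each recipient sends weight down its tree. All the weight reaching nodes labeled $z$ is handled together, according to its total $t$. For a *capacity* $c>0$, define
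$$\alpha_c(t)=\Big(1-\frac tc\Big)_+,\qquad \beta_c(t)=\Big(1-\frac{2c}t\Big)_+,\qquad \sigma_c(t)=\min\{(t-c)_+,\,c\},$$
with $\beta_c(0)=0$. A fraction $\alpha_c(t)$ of the weight follows the yes branch, a fraction $\beta_c(t)$ follows the no branch, and the rest is lost. The *signal* $\sigma_c(t)$ records overuse. An absent donor is represented by capacity zero, with $\alpha_0=0$, $\beta_0=1$ and $\sigma_0=0$.

In every case $\alpha_c\beta_c=0$ and $\alpha_c+\beta_c\le1$. For a nonnegative vector $u$ with $t=\|u\|_1$, define the *gate*
$$\Psi_c(u)=\big(\alpha_c(t)\,u,\ \beta_c(t)\,u,\ \sigma_c(t)\big).$$

**Lemma 4.5.** *For $c\ge0$ and nonnegative vectors $u,u'$:*

(a) $\|\Psi_c(u)-\Psi_c(u')\|_1\le\|u-u'\|_1$.

(b) $\|\Psi_c(u)-\Psi_0(u)\|_1\le3c$.

PROOF. Both claims are immediate for $c=0$, so let $c>0$.

(a) The map $\Psi_c$ is continuous. On each of the convex regions $t\le c$, $c\le t\le2c$ and $t\ge2c$, it is smooth and only one of its three components varies. The derivatives of that component with respect to $u_i$ are, respectively,
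$$\Big(1-\frac tc\Big)e_i-\frac uc,\qquad 1,\qquad \Big(1-\frac{2c}t\Big)e_i+\frac{2c\,u}{t^2}.$$
Each has $\ell_1$ norm at most one. The segment from $u$ to $u'$ splits into at most three pieces, each within one region. Integrating along these pieces gives the claim.

(b) The distance equals $t\alpha_c(t)+\min\{t,2c\}+\sigma_c(t)$. This is at most $2c$ when $t\le c$, and at most $3c$ otherwise. ∎

**Remark 4.6.** The loss at lightly used donors is needed for (a). A differentiable multiplier $\alpha\in[0,1]$ can give a nonexpansive gate only if $\alpha+t|\alpha'|\le1$. This makes $(1-\alpha(t))/t$ nonincreasing. So if $\alpha$ equals one for small demands, it equals one for all demands, and the donor is never limited.

We now connect the gates.

**Definition 4.7.** Fix $D$ and $c>0$. A *setting* consists of sources $b_x\in\{0,1\}$ and capacities $c_z\in\{0,c\}$ for $x,z\in D$. A *flow* is any nonnegative function $f$ on the nodes of the forest. Its *demand* at $z$ is $t_z(f)=\sum_{v\in V_z}f(v)$.

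(a) The *multipliers* of $f$ on the yes and no edges leaving a node of $V_z$ are $\alpha_{c_z}(t_z(f))$ and $\beta_{c_z}(t_z(f))$.

(b) The flow $\Phi f$ equals $b_x$ at the root of $\mathcal T_x$. At any other node, it equals the value of $f$ at the parent times the multiplier on the connecting edge. The *residual* of $f$ is $\mathrm{res}(f)=\|\Phi f-f\|_1$.

(c) The *weight* $w_f(v)$ of a node $v$ of $\mathcal T_x$ is $b_x$ times the product of the multipliers from the root to $v$. The *outcome* $W(f)$ is the vector consisting of the weights of all leaves and the signals $\sigma_{c_z}(t_z(f))$ of all $z\in D$.

A flow with residual zero is an equilibrium: the demands determine the multipliers, and the multipliers reproduce the demands. The next result bounds the difference between two outcomes without bounding the difference between the flows that produce them.

**Theorem 4.8.** *Consider two settings on the same forest, with sources $b,b'$, whose capacities differ at $k$ donors. Use primes for the second setting. For all flows $f,f'$,*
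$$\|W(f)-W'(f')\|_1\le\|b-b'\|_1+3ck+2\,\mathrm{res}(f)+2\,\mathrm{res}'(f').$$

PROOF. Write $\|\cdot\|_{\rm int}$ and $\|\cdot\|_{\rm leaf}$ for the $\ell_1$ norms over internal nodes and over leaves. Let $\sigma,\sigma'$ be the two signal vectors.

Every internal node belongs to exactly one $V_z$, and every node other than a root is the child of exactly one internal node. Apply Lemma 4.5(a) to the restrictions of $f$ and $f'$ to each $V_z$, adding Lemma 4.5(b) at the $k$ exceptional donors. Summing over $z$ and including the roots gives
$$\|\Phi f-\Phi'f'\|_1+\|\sigma-\sigma'\|_1\le\|b-b'\|_1+3ck+\|f-f'\|_{\rm int}.\tag{1}$$
The triangle inequality gives
$$\|f-f'\|_{\rm int}+\|f-f'\|_{\rm leaf}\le\|\Phi f-\Phi'f'\|_1+\mathrm{res}(f)+\mathrm{res}'(f').$$
The forest is finite, so we may add these inequalities and cancel the common terms:
$$\|f-f'\|_{\rm leaf}+\|\sigma-\sigma'\|_1\le\|b-b'\|_1+3ck+\mathrm{res}(f)+\mathrm{res}'(f').\tag{2}$$

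It remains to replace $f$ by $w_f$ on the leaves. The functions $\Phi f$ and $w_f$ agree at the roots. Elsewhere they are obtained by applying the same multipliers to $f$ and to $w_f$. The two multipliers leaving a node sum to at most one, so $\|\Phi f-w_f\|_1\le\|f-w_f\|_{\rm int}$. Therefore
$$\|f-w_f\|_{\rm int}+\|f-w_f\|_{\rm leaf}\le\mathrm{res}(f)+\|f-w_f\|_{\rm int},$$
and $\|f-w_f\|_{\rm leaf}\le\mathrm{res}(f)$. The same holds for $f'$. Combining these bounds with (2) proves the theorem. ∎

A flow of small residual is found by the usual damped iteration for nonexpansive maps. It is efficient here because weight never splits between two branches.

**Lemma 4.9.** *Let all capacities equal an integer $c\ge1$, let $X\subseteq D$, and let $b$ be the indicator of $D\setminus X$. There is a deterministic algorithm, running in polynomial time for efficient schemes, that finds a flow $f$ such that:*

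(a) $\mathrm{res}(f)\le1/8$.

(b) *If $\Gamma(D,X)\le c$, then $t_z(f)\le|\mathrm{don}_D^{-1}(z)\setminus X|$ for all $z$.*

PROOF. Assume $n\ge1$. Let $\lambda=1/(32n^2)$, $\rho=\lambda/48$ and $K=\lceil\lambda^{-1}\ln(32n)\rceil$. Start from $f^0=0$. Obtain $f^{j+1}$ by rounding each entry of $(1-\lambda)\Phi f^j$ down to a multiple of $\rho/n^2$. Return $f=f^K$.

Because $\alpha_c\beta_c=0$, each node passes flow to at most one child. By induction, $f^j$ and $\Phi f^j$ have at most one nonzero entry at each depth of each tree, and all entries are at most one. Each tree has at most $n$ levels, so there are at most $n^2$ nonzero entries. We store only these, identifying a node by its path. Each value has $O(\log n)$ bits, and the children of a node are found by running the scheme. This gives the running time, and shows that each rounding has $\ell_1$ error at most $\rho$.

(a) By (1) with identical settings, $\Phi$ does not expand $\ell_1$ distances. Hence
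$$\|f^{j+1}-f^j\|_1\le(1-\lambda)\|f^j-f^{j-1}\|_1+2\rho.$$
Since $\|f^1-f^0\|_1\le n$, we get $\|f^{K+1}-f^K\|_1\le ne^{-\lambda K}+2\rho/\lambda\le\frac1{32}+\frac1{24}$. Also $\|\Phi f^K-f^{K+1}\|_1\le\lambda n^2+\rho\le\frac1{32}+\frac1{48}$. These two bounds sum to $1/8$.

(b) We claim that $f^j$ is supported on the all-yes paths of the trees $\mathcal T_x$ with $x\notin X$. These are the paths followed on the pool $D$. If the claim holds for $j$, then
$$t_z(f^j)\le|\mathrm{don}_D^{-1}(z)\setminus X|\le\Gamma(D,X)\le c.$$
All no multipliers then vanish, so the claim holds for $j+1$. Taking $j=K$ in the display proves (b). ∎

### 4.3. Bounding Changes to the Imputed File

A *weighted file* is a finitely supported function $P:T\times U\to[0,1]$. We identify $I(D)$ with the weighted file that gives weight one to each pair $(x,\iota_D(x))$, $x\in D$.

Given an integer $G\ge1$, the *stabilized imputation* of $D$ is computed as follows.

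1. Apply Lemma 4.9 with $c=2G$ and $X=\emptyset$. Let $t_z$ be the resulting demands.
2. Retire the donors in $H=\{z:t_z>2c\}$, and run the scheme for every $x\in D$ on the pool $D\setminus H$.
3. Let $w_x$ be the product of $\alpha_c(t_z)$ over the donors of $x$ in this run, and of $\beta_c(t_z)$ over the retired tuples that $x$ asked about. Set $p_x=\min\{1,2w_x\}$.
4. Let $P_G(D)$ give weight $p_x$ to the pair $(x,\iota_{D\setminus H}(x))$ for each $x\in D$.

We measure the extent of the intervention by the *defect*
$$\mathrm{def}_G(D)=\sum_{x\in D}(1-p_x)+2\sum_{z\in D}\sigma_c(t_z).$$

**Theorem 4.10.** *For every sequential donor scheme and every integer $G\ge1$:*

(a) *$P_G$ has global sensitivity at most $15G$, and $\mathrm{def}_G$ has global sensitivity at most $16G$.*

(b) *If $\Gamma(D)\le G$, then $P_G(D)=I(D)$ and $\mathrm{def}_G(D)=0$.*

(c) *If $\Gamma(D,X)\le G$ for some $X\subseteq D$, then both $\|P_G(D)-I(D)\|_1$ and $\mathrm{def}_G(D)$ are at most $3|X|+1$.*

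(d) *On every dataset, $\sum_x(1-p_x)+4G|H|\le\mathrm{def}_G(D)$.*

*For efficient schemes, $P_G$ and $\mathrm{def}_G$ are computable in polynomial time.*

PROOF. The running time follows from Lemma 4.9. The yes multiplier vanishes on $H$, and the no multiplier vanishes off $H$. So the only leaf of $\mathcal T_x$ that can have positive weight is the one reached on the pool $D\setminus H$, and its weight is $w_x$.

Thus $P_G(D)$ is obtained by applying $w\mapsto\min\{1,2w\}$ to each leaf weight, and then summing over the leaves that have the same recipient and output. If two outcomes $W,W'$ with signals $\sigma,\sigma'$ give weighted files $P,P'$ in this way, then
$$\|P-P'\|_1+2\|\sigma-\sigma'\|_1\le2\|W-W'\|_1.\tag{3}$$

(a) Let $D'=D\cup\{y\}$ with $y\notin D$, and let $f,f'$ be the flows computed for $D,D'$. The forest of $D$ is obtained from that of $D'$ by deleting $\mathcal T_y$, deleting the yes subtree of every node labeled $y$, and contracting each such node into its no child.

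Extend $f$ to the forest of $D'$ as follows. Give the deleted nodes flow zero, and give each node labeled $y$ the flow of its no child. Use the setting with $b_y=0$ and $c_y=0$, leaving the other sources and capacities unchanged. The demands at all $z\ne y$ are unchanged. The equation $\Phi f=f$ holds exactly at both children of a node labeled $y$, and the discrepancy formerly at its no child now occurs at the node itself. So the residual is unchanged. The outcome is also unchanged, apart from additional zero coordinates.

This setting differs from the one used for $f'$ in one source and one capacity. By Theorem 4.8, the outcomes are at distance at most $1+3c+\frac12=6G+\frac32$. By (3),
$$\|P_G(D)-P_G(D')\|_1+2\|\sigma-\sigma'\|_1\le12G+3\le15G.$$
Since $\mathrm{def}_G(D)=|D|-\|P_G(D)\|_1+2\|\sigma\|_1$, the defect changes by at most $15G+1\le16G$.

(b) Suppose more generally that $\Gamma(D,X)\le G$, and let $f^*$ be the flow given by Lemma 4.9 for this $X$. Its demands are at most $G$, so all its signals and no multipliers vanish. For $x\notin X$, the all-yes leaf of $\mathcal T_x$ has weight
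$$\prod_{z\in\mathrm{don}_D(x)}\Big(1-\frac{t_z(f^*)}{2G}\Big)\ge1-\frac{\Gamma(D,X)}{2G}\ge\frac12.$$
The weighted file $P^*$ obtained from $f^*$ is therefore $I(D)$ with the recipients in $X$ removed. When $X=\emptyset$, the flow $f^*$ is the one computed in step 1, which proves (b).

(c) Let $f$ be the flow from step 1, and keep $f^*$ as above. Theorem 4.8 gives $\|W(f)-W(f^*)\|_1\le|X|+\frac12$, where each outcome is taken in its own setting. By (3) and $\|P^*-I(D)\|_1=|X|$,
$$\|P_G(D)-I(D)\|_1+2\|\sigma\|_1\le3|X|+1.$$
The left side also bounds the defect, because $\sum_x(1-p_x)=\|I(D)\|_1-\|P_G(D)\|_1$.

(d) Every $z\in H$ has $2\sigma_c(t_z)=2c=4G$. ∎

**Remark 4.11.** By (b), a curator may first run the ordinary imputation and count donees. The iteration of Lemma 4.9 is needed only if the overlap exceeds $G$.

## 5. Differentially Private Mechanisms for Sequential Imputation

For a weighted file $P$, form the file $\mathrm{sample}(P)$ by selecting each pair $(x,u)$ independently with probability $P(x,u)$ and including one copy of $u$ for each selected pair. For $P_G(D)$, this amounts to keeping the imputed tuple of $x$ with probability $p_x$. The sampled file is confidential. Only the result of the subsequent analysis is released.

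### 5.1. Arbitrary Analyses

The following argument is a form of privacy amplification by sampling (see Balle et al., 2018).

**Theorem 5.1.** *Fix a sequential donor scheme, an integer $G\ge1$ and $0<\varepsilon\le1$. Let $\mathcal M$ be any $(\varepsilon/(16G),\delta)$-differentially private mechanism on files. Then*
$$\mathcal A(D)=\mathcal M\big(\mathrm{sample}(P_G(D))\big)$$
*is $(\varepsilon,26G\delta)$-differentially private. If $\Gamma(D)\le G$, then $\mathcal A(D)$ has the same distribution as $\mathcal M(I(D))$.*

PROOF. The last statement is Theorem 4.10(b). For privacy, fix neighbors $D,D'$ and an event $S$. Restrict attention to the finitely many coordinates supporting $P_G(D)$ or $P_G(D')$. Put $\varepsilon_0=\varepsilon/(16G)$ and
$$h(P)=\Pr[\mathcal M(\mathrm{sample}(P))\in S].$$
For any coordinate $i$, we have $h=(1-P_i)h_0+P_ih_1$, where $h_0$ and $h_1$ are the values with that coordinate set to zero and to one. The corresponding files can be coupled as neighbors. Hence
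$$|\partial_ih|=|h_1-h_0|\le(e^{\varepsilon_0}-1)\min\{h_0,h_1\}+\delta\le(e^{\varepsilon_0}-1)h+\delta.$$
As $\varepsilon_0\le1/16$, we have $e^{\varepsilon_0}-1\le\frac{16}{15}\varepsilon_0=\varepsilon/(15G)$.

Let $\phi(s)=h\big((1-s)P_G(D)+sP_G(D')\big)$. Theorem 4.10(a) gives $\phi'\le\varepsilon\phi+15G\delta$. Integrating,
$$\phi(1)\le e^\varepsilon\phi(0)+15G\delta\,\frac{e^\varepsilon-1}{\varepsilon}\le e^\varepsilon\phi(0)+26G\delta.\qquad∎$$

In particular, on datasets with overlap at most $G$, any workload or synthetic data mechanism keeps its accuracy guarantee relative to $I(D)$, with $\varepsilon$ replaced by $\varepsilon/(16G)$. The simplest instance is the following.

**Corollary 5.2.** *Suppose a sequential donor scheme has $m$ rounds, with at most one lookup per recipient in each. For each integer $L\ge1$, there is an $\varepsilon$-differentially private mechanism for any fixed histogram of $I(D)$ that has expected error $16m^2L/\varepsilon$ in every cell, on all datasets where each donor has at most $L$ donees per round.*

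PROOF. On these datasets each donor has at most $mL$ donees, so $\Gamma(D)\le m^2L$. Apply Theorem 5.1 with $G=m^2L$ and the Laplace mechanism. ∎

### 5.2. Choosing the Overlap Bound

The curator need not know a suitable $G$ in advance. From now on, let $\ell=\lceil1/\varepsilon\rceil$.

**Definition 5.3.** Let
$$L_\ell^-(D)=\max_{S\subseteq D,\ |S|\le\ell}\Big|\bigcup_{z\in S}\mathrm{don}_D^{-1}(z)\Big|,\qquad \Gamma_\ell(D)=\min_{X\subseteq D}\max\Big\{1,\ \frac{|X|}\ell,\ \Gamma(D,X)\Big\}.$$

The first quantity is the deletion-only counterpart of the quantity $L_\ell(D)$ of Clifton et al. (2022). The second is a version of the overlap that tolerates a few exceptional recipients. The mechanism computes neither.

Fix a failure probability $0<\zeta\le1/2$. Apply Theorem 3.1 with
$$q_i(D)=\frac{\mathrm{def}_{2^i}(D)}{16\cdot2^i},\qquad\theta=\frac\ell4+\frac{12}\varepsilon\ln\frac2\zeta.$$
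The search stops almost surely, since $q_i(D)=0$ for large $i$. If it returns $i$, put $\hat G=2^i$ and $F=\mathrm{sample}(P_{\hat G}(D))$. Finally, run any $\varepsilon/(32\hat G)$-differentially private mechanism on $F$.

**Theorem 5.4.** *For every sequential donor scheme and $0<\varepsilon\le1$, this procedure is $\varepsilon$-differentially private. Let $\kappa=\ln\big(2(2+\log_2\Gamma_\ell(D))/\zeta\big)$. On every dataset, with probability at least $1-2\zeta$,*
$$\hat G\le2\Gamma_\ell(D)\qquad\text{and}\qquad d(F,I(D))=O\Big(\kappa\,\big(L_\ell^-(D)+\ell\,\Gamma_\ell(D)\big)\Big).$$
*The implied constant is absolute.*

PROOF. Each $q_i$ has sensitivity at most one by Theorem 4.10(a). Theorems 3.1 and 5.1 show that the two stages each cost $\varepsilon/2$.

Let $i^*=\lceil\log_2\Gamma_\ell(D)\rceil$. There is a set $X$ with $|X|\le\ell2^{i^*}$ and $\Gamma(D,X)\le2^{i^*}$. Theorem 4.10(c) then gives $q_{i^*}(D)\le\ell/4$. By the Laplace tail bound, the three conditions
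$$|\nu|\le\frac4\varepsilon\ln\frac2\zeta,\qquad\nu_{i^*}\le\frac8\varepsilon\ln\frac2\zeta,\qquad\min_{i\le i^*}\nu_i\ge-\frac{8\kappa}\varepsilon$$
fail with probabilities at most $\zeta/2$, $\zeta/4$ and $\zeta/4$. Suppose they all hold.

The stopping condition is then met at $i^*$, so the search returns some $i\le i^*$, and $\hat G\le2\Gamma_\ell(D)$. At that index,
$$q_i(D)\le\theta+\nu-\nu_i\le\frac\ell4+\frac{24\kappa}\varepsilon\le25\ell\kappa.$$
Theorem 4.10(d) now gives $|H|\le100\ell\kappa$ and $\mu:=\sum_x(1-p_x)\le800\ell\kappa\,\Gamma_\ell(D)$.

Split $H$ into $\lceil100\kappa\rceil$ sets of size at most $\ell$. By Remark 4.4(a), retiring $H$ changes at most $\lceil100\kappa\rceil L_\ell^-(D)$ imputed tuples, each contributing at most two to the distance. The number of omitted tuples is a sum of independent indicators with mean $\mu$. It exceeds $2\mu+\ln(1/\zeta)$ with probability at most $\zeta$, by the Chernoff bound. Adding these contributions proves the theorem. ∎

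**Corollary 5.5.** *For every sequential donor scheme with at most $m\ge1$ lookups, any count on $I(D)$ can be released with $\varepsilon$-differential privacy so that, on every dataset, with probability at least $1-3\zeta$ the error is*
$$O\Big(\kappa\Big(\frac1\varepsilon+\min\Big\{\frac{\Gamma(D)}\varepsilon,\ mL_\ell^-(D)\Big\}\Big)\Big).$$

PROOF. Add $\mathrm{Lap}(32\hat G/\varepsilon)$ to the count on $F$. By Theorem 5.4 and the Laplace tail bound, the error is $O(\kappa(L_\ell^-+\ell\Gamma_\ell))$ with the stated probability. The bound in terms of $\Gamma(D)$ follows from $L_\ell^-\le\ell\Gamma(D)$ and $\Gamma_\ell\le\max\{1,\Gamma(D)\}$.

For the other bound, choose $S$ attaining $L_\ell^-$, with $|S|=\min\{\ell,n\}$. Let $X$ be its set of donees, so that $|X|=L_\ell^-$. Members of $S$ have no donees outside $X$. If some $z\in D$ lies outside $S$, then $|S|=\ell$, and some $z_0\in S$ has at most $L_\ell^-/\ell$ donees that use no other member of $S$. Exchanging $z_0$ for $z$ cannot increase the number of donees. Thus $|\mathrm{don}_D^{-1}(z)\setminus X|\le L_\ell^-/\ell$ for all $z$. It follows that $\Gamma(D,X)\le mL_\ell^-/\ell$, and so $\ell\Gamma_\ell\le\max\{\ell,mL_\ell^-\}$. ∎

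## 6. Lower Bounds

The bounds in this section apply to all mechanisms, efficient or not. Both rest on a standard two-point argument.

**Lemma 6.1.** *Suppose $d(D_0,D_1)\le2\ell$ and $|q(D_0)-q(D_1)|\ge\Delta$. Then every $\varepsilon$-differentially private mechanism errs by at least $\Delta/2$ with probability at least $1/56$ on one of the two datasets.*

PROOF. Every output is at distance at least $\Delta/2$ from one of the two answers. Let $\pi_0,\pi_1$ be the two error probabilities. Since $2\ell\varepsilon\le4$, privacy gives $1\le\pi_0+e^4\pi_1$. Finally, $1+e^4<56$. ∎

### 6.1. Donors Matched on Reported Values

Given any sequential donor scheme, attach to every tuple an additional bit that the lookups ignore. Let the scheme also impute to each recipient the maximum of its donors' bits, or zero if it has no donors. Let $q$ count the recipients to whom a one is imputed.

**Theorem 6.2.** *For every dataset $D$, there are two assignments of the additional bit such that every $\varepsilon$-differentially private mechanism for $q$ errs by at least $L_\ell^-(D)/2$, with probability at least $1/56$, on one of them.*

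PROOF. Let $S$ attain $L_\ell^-(D)$. In the first assignment all bits are zero, and in the second they are one exactly on $S$. Both have the same donor sets as $D$. They are at distance at most $2\ell$, and the counts are $0$ and $L_\ell^-(D)$. Apply Lemma 6.1. ∎

For example, take one lookup per recipient and $\ell$ donors with $G$ donees each. The overlap is $G$ and the error is $\Omega(G/\varepsilon)$. The factor $G$ in Theorems 4.10(a) and 5.1 therefore cannot be improved by more than a constant.

### 6.2. Donors Matched on Imputed Values

Many implementations overwrite the file after each round, so that a donor's own imputed values affect whom it serves later. Call a pipeline *donor-updating* if it has $m$ rounds, each applying a scheme with one lookup to the file produced by the preceding round. The whole pipeline need not be a sequential donor scheme, and we now show that no analogue of Corollary 5.2 holds for it.

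**Theorem 6.3.** *Let $m\ge1$ and $L\ge2$ be integers, and let $0<\varepsilon\le1$.*

(a) *There are a donor-updating nearest-neighbor pipeline for $m$ binary attributes, a count, and two datasets of size $n\le3\ell L^m$ with the following properties. In both datasets, over all rounds together, every tuple has at most one donor and at most $L$ donees, and no chain of donations has more than two links. Every $\varepsilon$-differentially private mechanism errs by at least $\ell L^m/2\ge n/6$, with probability at least $1/56$, on one of them.*

(b) *For every donor-updating pipeline and every count, there is an $\varepsilon$-differentially private mechanism with expected error $(16L)^m/\varepsilon$ on all datasets where each tuple has at most $L$ donees per round.*

PROOF. (a) Tuples have binary attributes $A_0,\dots,A_m$ and integer attributes $Z_1,\dots,Z_m$. Only $A_1,\dots,A_m$ can be missing. In round $j$, a tuple $x$ missing $A_j$ copies it from the tuple $z$ reporting $A_j$ that minimizes
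$$|Z_j(x)-Z_j(z)|+2\,|A_{j-1}(x)-A_{j-1}(z)|,$$
computed from current values, with ties broken by label.

Take $\ell$ complete $L$-ary trees of depth $m$, with one tuple for each node. A node at depth $j\ge1$ is missing only $A_j$. A node at depth $j<m$ reports $A_{j+1}=1$. For each internal node $v$, add a complete *spare* tuple $v^*$. The roots report $A_0=s$ in the dataset $D_s$, for $s\in\{0,1\}$. All other binary values are zero. Each tree contributes $L^m$ leaves, at most $L^m$ internal nodes and at most $L^m$ spares. Also $d(D_0,D_1)=2\ell$.

For each node $v$ at depth $j-1$, choose a different positive multiple of ten. Use it as the value of $Z_j$ for $v$ and its children, and give $v^*$ that value plus one. All other values of $Z_j$ are zero.

Call $A_{j-1}(v)$ the *key* of a node $v$ at depth $j-1$. In round $j$, each child of $v$ is at distance twice the key from $v$, at distance one from $v^*$, and at distance at least nine from every other eligible donor. If the key is zero, the children copy the value one from $v$. If it is one, they copy the value zero from $v^*$.

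Keys therefore alternate down each tree. Changing $s$ flips $A_m$ at all $\ell L^m$ leaves in the same direction, and at no other tuple. Lemma 6.1, applied to the count of $A_m=1$, gives the error bound.

Each tuple has at most one donor, and donates to at most one group of $L$ siblings. A node that receives from its parent has key one and donates to nobody. So the longest chains run from a spare to a node to that node's children.

(b) In each round, replace the scheme by $\mathrm{sample}(P_L(\cdot))$, applied to the current file. Add $\mathrm{Lap}((16L)^m/\varepsilon)$ to the final count. Applying Theorem 5.1 once for each round, starting from the last, proves privacy. On the stated datasets each round has overlap at most $L$, so by induction every round is reproduced exactly. ∎

With $L=2$, logarithmically many attributes already force an error proportional to the size of the dataset.

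## 7. Conclusions and Future Work

The privacy cost of imputing many attributes depends on where imputed values are used. They may steer the recipient's own later lookups in any way, at a cost bounded by the overlap of the donors actually chosen. The resulting file supports any differentially private analysis. If imputed values may also change how a tuple is matched as a donor, the worst-case cost is exponential, even when every donor is used at most twice.

The main question left open is the gap between the largest number of donees $\Lambda$ and the overlap, which can reach $m\Lambda$. Noise of order $\Lambda/\varepsilon$ is possible without limits on computation, and we do not know whether it is possible in polynomial time for all efficient schemes. The iteration in Lemma 4.9 uses $O(n^4\log n)$ node updates, so a faster solver would be needed for large files that exceed the chosen bound. Finally, our results are theoretical. Measuring the overlap of production imputation systems, and the statistical effect of matching donors only on reported values, would show how much noise the method requires in practice.
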